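# Butterfly factorization from matrix-vector multiplications in quasi-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is described that builds the butterfly factorization of an $n\times n$ matrix from products of the matrix and its adjoint with vectors. Its cost is governed by the butterfly rank $r$ and by a parameter $\mu$ that measures the overlap between the bases of different blocks. Both are proved to be polylogarithmic, at any inverse-polynomial accuracy, for sums and caustic-free products of nondegenerate oscillatory integral operators with unknown phases. For these operators the algorithm attains the error bound of Liu et al., up to an additive $n^{-K}$ for any fixed $K$. It uses $\log^{O(1)}n$ products and $n\log^{O(1)}n$ operations in place of $O(n^{1/2})$ and $O(n^{3/2}\log n)$. For exact butterfly matrices, $r\mu$ products are necessary and, up to logarithmic factors, sufficient.

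## 1. Introduction

Butterfly factorizations compress the oscillatory matrices that arise in wave scattering, Fourier integral operators and special function transforms. If all blocks of area about $n$ in a hierarchical partition have small numerical rank, the matrix is close to a product of $L=O(\log n)$ sparse factors and can be applied in quasi-linear time.

Finding the factors is harder, particularly when the matrix is available only through its action on vectors, as happens for compositions of operators. The method of Li et al. [1] takes $O(n^{3/2}\log n)$ operations and $O(n^{3/2})$ memory. Liu et al. [2], building on Guo et al. [3], keep this operation count with $O(n\log n)$ memory. They prove that a relative tolerance $\epsilon$ in each block gives an error of at most $\sqrt{L+2}\,\epsilon\|A\|_F$. Yang [4] gives a quasi-linear construction for kernels with a single amplitude and phase, using heuristic phase unwrapping. It does not address superpositions of several waves.

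Recent work has strengthened the error guarantees but has not lowered the cost. Given all entries, one can come within a factor $O(\sqrt L)$ of the best butterfly approximation [5, 6]. Persson et al. [6] show that the method of [2] comes within a factor $O(n^{1/4})$, using $\widetilde O(n^{1/2})$ products and $\widetilde O(n^{3/2})$ operations. Amsel et al. [7] show that about $n^{1/2}$ products are necessary in the worst case. A faster method must therefore use more than the ranks of the blocks.

This paper uses the fact that, in an oscillatory operator, a fixed group of sources reaches different groups of targets through nearly orthogonal subspaces. Many blocks can then share a test vector and be separated afterwards. There are three results.

(i) The algorithm is analyzed for every matrix with the complementary low-rank property, in terms of its rank $r$ and overlap $\mu$ (Theorem 5.3). For bounded $r$ and $\mu$ it uses $O(\log^3n)$ products, $O(n\log^5n)$ operations and $O(n\log n)$ memory. In this regime the block tolerance is amplified by a small power of $n$. Under a two-sided overlap condition, the amplification can be removed at cost $n^{1+o(1)}$.

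(ii) Sums and caustic-free products of nondegenerate oscillatory kernels have polylogarithmic rank and overlap. For them, the accuracy of [2] is reached in quasi-linear time without any knowledge of the phases (Theorem 6.5).

(iii) For exact butterfly matrices the number of products is optimal up to logarithms, for all $r$ and $\mu$ (Corollary 5.4 and Proposition 5.5).

Shared test vectors are familiar from the compression of hierarchical matrices [8], and those used here have the form of the tagging matrices of Pearce et al. [9]. The overlap condition plays a role similar to incoherence in matrix completion. The main difficulty is that the *computed* bases must also have small overlap, although their errors can align across $n^{1/2}$ blocks. Theorem 5.2 resolves this.

## 2. Preliminary background

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_i$ for singular values and $X^+$ for the pseudoinverse. For a family $X=(X_\tau)$ of matrices with equally many columns,
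$$\|X\|_{\rm st}=\Big\|\sum_\tau X_\tau^*X_\tau\Big\|^{1/2}$$
is the norm of their vertical stack.

The *overlap* of a family of subspaces with orthogonal projectors $P_\tau$ is $\beta=\|\sum_\tau P_\tau\|$. It is the least constant such that
$$\Big\|\sum_\tau v_\tau\Big\|^2\le\beta\sum_\tau\|v_\tau\|^2\qquad\text{whenever }v_\tau=P_\tau v_\tau. \tag{2.1}$$
Directly from the definitions,
$$\|(K_\tau X_\tau)\|_{\rm st}\le\max_\tau\|K_\tau\|\,\|X\|_{\rm st},\qquad \|(X_\tau P_\tau)\|_{\rm st}\le\sqrt\beta\,\max_\tau\|X_\tau\|. \tag{2.2}$$

The *clipped* matrix $[X]_\theta$ is obtained by replacing each singular value $\sigma$ of $X$ by $\min(\sigma,\theta)$. Operations are counted in exact arithmetic, with cost $O(qk^2)$ for the SVD of a $q\times k$ matrix.

### 2.2. Random matrices

Let $\Gamma\in\mathbb R^{n\times q}$ have independent $\mathcal N(0,1/q)$ entries. For a fixed subspace of $\mathbb C^n$ of dimension at most $q/32$,
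$$\tfrac12\|x\|\le\|\Gamma^*x\|\le\tfrac32\|x\|\quad\text{for all $x$ in the subspace}, \tag{2.3}$$
except with probability $2e^{-q/32}$. This is [10, Theorem II.13], applied to the span of the real and imaginary parts.

We also use the matrix Bernstein inequality [11, Theorem 1.6]. Let $X_1,\dots,X_p$ be independent, centered $d_1\times d_2$ matrices with $\|X_i\|\le a$ and $\|\mathbb EX_iX_i^*\|,\|\mathbb EX_i^*X_i\|\le v$. Then
$$\Pr\Big\{\Big\|\frac1p\sum_iX_i\Big\|\ge u\Big\}\le(d_1+d_2)\exp\Big(-\frac{pu^2}{2v+2au/3}\Big). \tag{2.4}$$

## 3. Butterfly factorization

### 3.1. Hierarchical partitioning

We follow [2]. The rows and columns of $A\in\mathbb C^{n\times n}$ are partitioned by complete binary trees of even depth $L\ge2$, with nonempty index sets $T_\tau$ and $S_\nu$. Put $N=2^L$ and $l_m=L/2$. We assume that leaves have at most $r$ points, enlarging $r$ if necessary, so that $N\le n\le Nr$.

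The $N$ *blocks at level $l$* are $A_{\tau\nu}=A(T_\tau,S_\nu)$, with $\tau$ at level $l$ and $\nu$ at level $L-l$. Those with a common $\nu$ form a *block column*.

A hybrid butterfly factorization has blocks $U_{\tau\nu}B_{\tau\nu}V_{\tau\nu}^*$ at level $l_m$. Its bases have orthonormal columns and are nested. For $1\le l\le l_m$, the row basis $V_{\tau\nu}$ equals $\operatorname{diag}(V_{\pi\nu_1},V_{\pi\nu_2})$ times a transfer matrix, where $\pi$ is the parent of $\tau$ and $\nu_1,\nu_2$ are the children of $\nu$. The $U_{\tau\nu}$ are nested in the same way with the trees exchanged. The *rank* of the factorization is the largest number of columns in a basis.

Define
$$\operatorname{tail}_k(A)^2=\max_{0\le l\le L}\ \sum_{\tau,\nu\text{ at level }l}\ \sum_{i>k}\sigma_i(A_{\tau\nu})^2 .$$
By the Eckart–Young theorem, $\operatorname{tail}_k$ is a maximum of distances to sets, so it is 1-Lipschitz in the Frobenius norm. It is a lower bound for the error of every rank-$k$ butterfly approximation. It is at most $\epsilon\|A\|_F$ if each block has a rank-$k$ approximation with relative error $\epsilon$.

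### 3.2. Complementary low-rank property and overlap

**Definition 3.1.** Let $\mu\ge1$ and $\eta>0$. The matrix $A$ has *type* $(r,\mu,\eta)$ if, in every block column at every level $l\le l_m$,
$$\sigma_{r+1}(A_{\tau\nu})\le\eta\ \text{ for all }\tau,\qquad \big\|([A_{\tau\nu}]_\eta)_\tau\big\|_{\rm st}\le\sqrt\mu\,\eta, \tag{3.1}$$
and the same holds for $A^*$.

It is also *balanced* if, for every $l\le l_m$, there is a matrix $A'$ with $\|A-A'\|\le\eta$ whose level-$l$ blocks have column spaces of overlap at most $\mu$ in each block row, and the same holds for $A^*$.

The first condition in (3.1) is the usual complementary low-rank property. The second always holds with $\mu=\sqrt N$, because a block column has at most $\sqrt N$ blocks. Taking traces in (3.1) gives
$$\operatorname{tail}_r(A)^2\le n\mu\eta^2. \tag{3.2}$$
Clipping makes overlap stable under perturbations.

**Lemma 3.2.** *Let $Y_\tau=X_\tau P_\tau+Z_\tau$, where the projectors $P_\tau$ have overlap at most $\mu$. For every $\theta>0$,*
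$$\|([Y_\tau]_\theta)\|_{\rm st}\le\sqrt\mu\,\big(\theta+\max_\tau\|Z_\tau\|\big)+\|Z\|_{\rm st}.$$

*Proof.* By the SVD, $[Y_\tau]_\theta=K_\tau Y_\tau$ with $\|K_\tau\|\le1$. The matrix $K_\tau X_\tau P_\tau=[Y_\tau]_\theta-K_\tau Z_\tau$ has norm at most $\theta+\|Z_\tau\|$. Apply (2.2) to the families $(K_\tau X_\tau P_\tau)$ and $(K_\tau Z_\tau)$. ∎

For example, let the leaves have exactly $r$ points, and let $A'$ be an invertible rank-$r$ butterfly matrix with condition number $c$. In a block column, all blocks but one have a common kernel of dimension at least $r$. Hence $\sigma_r(A'_{\tau\nu})\ge\sigma_n(A')$ for every block, and the projectors onto the row spaces satisfy
$$\sum_\tau P_\tau\preceq\sigma_n(A')^{-2}\sum_\tau(A'_{\tau\nu})^*A'_{\tau\nu}\preceq c^2I.$$
The same holds for column spaces. By Lemma 3.2, every $A$ with $\|A-A'\|\le\eta$ is balanced and has type $(r,9c^2,\eta)$. The examples of Section 6 need not be invertible.

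### 3.3. Recompression

The following is the butterfly version of tensor-train rounding [12].

**Lemma 3.3.** *Let $\hat A$ be given by a butterfly factorization whose rank and leaf sizes are at most $k_0$. For any $k$, a factorization $\tilde A$ of rank at most $k$ with $\|\hat A-\tilde A\|_F\le\sqrt{L+1}\,\operatorname{tail}_k(\hat A)$ can be computed in $O(LNk_0^3)$ operations.*

*Proof.* Suppose the center matrices $B$ are at level $l$. A block at level $l+1$ equals
$$U_{\tau\nu}\,[R_1B_{\pi\nu_1}\ \ R_2B_{\pi\nu_2}]\,W^*,\qquad W=\operatorname{diag}(V_{\pi\nu_1},V_{\pi\nu_2}),$$
where $R_1,R_2$ are submatrices of transfer matrices. An SVD of the middle factor gives the SVD of the block, a new center matrix and a new transfer matrix. The center thus moves by one level, in either direction, in $O(Nk_0^3)$ operations.

Move it to level $0$. Then move it to level $L$, truncating to rank $k$ at each level $0,\dots,L$, and finally return it to $l_m$. A truncation replaces $\hat A_{\tau\nu}WW^*$ by $\hat A_{\tau\nu}V_{\tau\nu}V_{\tau\nu}^*$, with $W=I$ at level $0$. The discarded part is orthogonal to the previous error $\hat A_{\tau\nu}(I-WW^*)$. Since $\sigma_i(\hat A_{\tau\nu}WW^*)\le\sigma_i(\hat A_{\tau\nu})$, each level adds at most $\operatorname{tail}_k(\hat A)^2$ to the squared error. ∎

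## 4. Butterfly factorization via shared randomized matrix-vector products

Let $A$ have type $(r,\mu,\eta)$. The algorithm advances $b$ levels at a time. A second parameter $\kappa\ge1$ trades products for accuracy, and $\delta\in(0,1)$ is the failure probability. Put
$$R=2^b,\quad J=\lceil l_m/b\rceil,\quad l_j=\min(jb,l_m),\quad \Lambda=\log(n/\delta),\quad \beta=49R\mu\kappa^2 .$$
Let $g=17\sqrt{\mu R}$. If $A$ is balanced, $g=25\mu$ may be used instead. With a sufficiently large absolute constant $C$, set
$$e_j=2\eta g^{j-1},\qquad \theta_j=\max(2\eta,e_j/\kappa),\qquad \xi_j=e_j\sqrt{\mu/\beta},$$
$$p=\lceil C\Lambda\beta^2/\mu\rceil,\qquad q=\lceil C(Rr+\Lambda)\rceil .$$
Here $e_j$ will bound the residual, $\theta_j$ is the truncation threshold and $\xi_j$ is the accuracy of the sketches. They satisfy
$$2\eta\le\theta_j\le e_j\le\kappa\theta_j,\qquad \xi_j\le\theta_j/7,\qquad \sqrt\beta\,\xi_j=\sqrt\mu\,e_j. \tag{4.1}$$

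**Algorithm 4.1.**

1. Apply the sweep of Section 4.2 to $A^*$ to obtain the bases $U_{\tau\nu}$.
2. Apply it to $A$ to obtain the bases $V_{\tau\nu}$.
3. Compute $B_{\tau\nu}$ by (4.4), and return the factorization $\hat A$ with blocks $U_{\tau\nu}B_{\tau\nu}V_{\tau\nu}^*$.

### 4.1. Multiplication of all blocks by random matrices

At stage $j$, each block at level $l_j$ has a candidate basis $W_{\tau\nu}$ with orthonormal columns. Draw a fresh $n\times q$ Gaussian matrix $\Gamma$ as in Section 2.2, with row blocks $\Gamma_\tau$. Draw independent uniform signs $\varepsilon_{i\tau}$ for $1\le i\le p$. Let $\Gamma^{(i)}$ have row blocks $\varepsilon_{i\tau}\Gamma_\tau$, and evaluate $A^*\Gamma^{(i)}$.

For each $\nu$, let $\Phi_i=[\varepsilon_{i\tau}W_{\tau\nu}]_\tau$, with the blocks placed side by side. The contributions of the different $\tau$ are separated by the normal equations $Hx=f$, where
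$$H=\frac1p\sum_i\Phi_i^*\Phi_i,\qquad f=\frac1p\sum_i\Phi_i^*\,(A^*\Gamma^{(i)})(S_\nu,:). \tag{4.2}$$
Starting from $x^0=0$, iterate $x^{t+1}=x^t+f-Hx^t$ for all $\nu$ together, until $2^{2-t}\max_\nu\|f\|_F\le\xi_j$. The sketch $Y_{\tau\nu}$ is the adjoint of the row block of $x^t$ belonging to $\tau$. It approximates $\Gamma_\tau^*A_{\tau\nu}W_{\tau\nu}$.

### 4.2. Computation of the nested bases

Set $V_{\tau\nu}=I$ at level $0$. For $j=1,\dots,J$ and each block at level $l_j$, let
$$W_{\tau\nu}=\operatorname{diag}(V_{\pi\nu'})_{\nu'}, \tag{4.3}$$
where $\pi$ is the ancestor of $\tau$ at level $l_{j-1}$, and $\nu'$ runs over the descendants of $\nu$ at level $L-l_{j-1}$.

Compute the sketches. Let $Q_{\tau\nu}$ contain the right singular vectors of $Y_{\tau\nu}$ with singular values greater than $\theta_j$, and set $V_{\tau\nu}=W_{\tau\nu}Q_{\tau\nu}$. Only $Q_{\tau\nu}$ is stored, and it may be empty. The skipped levels receive identity transfer matrices.

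### 4.3. Computation of $B_{\tau\nu}$ at level $l_m$

Using $\Gamma$, $Y_{\tau\nu}$ and $Q_{\tau\nu}$ from the last stage of the second sweep, solve the usual sketched least-squares problem:
$$B_{\tau\nu}=(\Gamma_\tau^*U_{\tau\nu})^+\,Y_{\tau\nu}Q_{\tau\nu}. \tag{4.4}$$

### 4.4. Cost analysis

The test vectors do not depend on earlier answers. Their number is
$$n_{\rm mv}=2Jpq=O\big(JR^2\mu\kappa^4\Lambda(Rr+\Lambda)\big). \tag{4.5}$$
Section 5 shows that, with probability at least $1-\delta$, each $Q_{\tau\nu}$ has size at most $Rr\times r$ and each solve takes $n_{\rm it}=O(\log(nR\kappa(2+\|A\|/\eta)))$ iterations.

Applying $\Phi_i$ or $\Phi_i^*$ to one vector, for all $\nu$ together, is one pass through the stored transfer matrices. It costs $O(JNRr^2)$. The SVDs cost $O(NqR^2r^2)$ per stage, which is dominated by the solves because $p\ge R^2$. Step (4.4) needs $q$ further passes and $O(NqRr^2)$ operations. The sums in (4.2) are accumulated one term at a time, and $H$ is never formed. Apart from the products, the algorithm therefore uses
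$$O(n_{\rm mv}\,n_{\rm it}\,JNRr^2)\ \text{operations},\qquad O\big(NRr(Jr+q)+p\sqrt N\big)\ \text{memory}. \tag{4.6}$$

## 5. Error analysis

Let $\Delta^j$ be the matrix whose blocks at level $l_j$ are $A_{\tau\nu}(I-V_{\tau\nu}V_{\tau\nu}^*)$. Thus $\Delta^0=0$. By (4.3), the blocks of $\Delta^{j-1}$ at level $l_j$ are $A_{\tau\nu}(I-W_{\tau\nu}W_{\tau\nu}^*)$.

Call stage $j$ *admissible* if the following hold in every block column at level $l_j$:

- each $W_{\tau\nu}$ has at most $Rr$ columns;
- their ranges have overlap at most $\beta$;
- the block column of $\Delta^{j-1}$ has norm at most $e_j$.

Stage 1 is admissible. In the next two proofs we omit $\nu$ and $j$ when they are fixed, and write $\Delta_\tau=A_\tau(I-W_\tau W_\tau^*)$.

### 5.1. Approximation error for the sketches

**Lemma 5.1.** *Condition on all earlier stages, and suppose that stage $j$ is admissible. With probability at least $1-\delta/(4J)$, the iteration stops within $n_{\rm it}$ steps and, for every block, $\Gamma_\tau$ satisfies (2.3) on the range of $A_{\tau\nu}W_{\tau\nu}$ and*
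$$\|Y_{\tau\nu}-\Gamma_\tau^*A_{\tau\nu}W_{\tau\nu}\|\le\xi_j .$$

*Proof.* Let $c$ have row blocks $c_\tau=W_\tau^*A_\tau^*\Gamma_\tau$, and put $\Psi_i=[\varepsilon_{i\tau}\Delta_\tau^*]_\tau$. Then $(A^*\Gamma^{(i)})(S_\nu,:)=\Phi_ic+\Psi_i\Gamma$. Hence
$$f=Hc+F\Gamma,\qquad F=\frac1p\sum_i\Phi_i^*\Psi_i .$$
Admissibility gives $\|\Phi_i\|^2\le\beta$ and $\|\Psi_i\|\le e$. Averaging over the signs removes the off-diagonal blocks. Since $W_\tau^*W_\tau=I$ and $W_\tau^*\Delta_\tau^*=0$, we have $\mathbb E\Phi_i^*\Phi_i=I$ and $\mathbb E\Phi_i^*\Psi_i=0$. Also $\mathbb E(\Phi_i^*\Phi_i)^2\preceq\beta I$.

Apply (2.4) to $\Phi_i^*\Phi_i-I$ with $a=v=\beta$, and to $\Phi_i^*\Psi_i$ with $a=\sqrt\beta e$ and $v=a^2$. All dimensions are at most $n^2$, so
$$\Pr\{\|H-I\|>\tfrac12\}\le2n^2\exp\Big(-\frac{3p}{28\beta}\Big),\qquad \Pr\{\|F\|>\xi/6\}\le2n^2\exp\Big(-\frac{p\mu}{108\beta^2}\Big).$$

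Outside these events, $x=H^{-1}f$ satisfies $x-c=H^{-1}F\Gamma$, with $\|H^{-1}F\|\le\xi/3$. Each row block of $H^{-1}F$ has at most $Rr$ rows and is independent of $\Gamma$. Applying (2.3) to the range of its adjoint gives $\|x_\tau-c_\tau\|\le\xi/2$. Moreover,
$$\|x^t-x\|_F\le2^{-t}\|x\|_F\le2^{1-t}\|f\|_F\le\xi/2$$
at termination. This proves the error bound.

Apply (2.3) also to the range of $A_\tau W_\tau$. Then $\|x_\tau\|\le\frac32\|A\|+\xi/2$, so $\|f\|_F=\|Hx\|_F=O(n(\|A\|+\xi))$. Since $\xi\ge2\eta/(7\kappa\sqrt R)$, the iteration count follows. We have used $O(N)$ events in total, and a union bound finishes the proof when $C$ is large enough. ∎

### 5.2. Approximation error and overlap for the nested bases

**Theorem 5.2.** *With probability at least $1-\delta/4$, all stages of a sweep are admissible, all $Q_{\tau\nu}$ have at most $r$ columns, and*
$$\|\Delta^J\|_F^2\le J\big(\operatorname{tail}_r(A)^2+6Nr\theta_J^2\big). \tag{5.1}$$

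*Proof.* We use induction over the stages. Suppose that stage $j$ is admissible and that the conclusions of Lemma 5.1 hold.

Let $P_\tau$ project onto the right singular vectors of $A_\tau$ with singular values greater than $\eta$, and put $E_\tau=A_\tau(I-P_\tau)$. Then
$$[A_\tau]_\eta^*[A_\tau]_\eta=\eta^2P_\tau+E_\tau^*E_\tau .$$
By (3.1), the $P_\tau$ have rank at most $r$ and overlap at most $\mu$. Also $\|E_\tau\|\le\eta$ and $\|E\|_{\rm st}\le\sqrt\mu\,\eta$.

Let $\Pi_\tau$ project onto the range of $A_\tau W_\tau$, and put $G_\tau=\Gamma_\tau^*\Pi_\tau$. Lemma 5.1 gives
$$Y_\tau=G_\tau A_\tau W_\tau+X_\tau,\qquad \|X_\tau\|\le\xi,\qquad \tfrac14\Pi_\tau\preceq G_\tau^*G_\tau\preceq\tfrac94\Pi_\tau .$$

*Rank.* The sketch $Y_\tau$ differs from $G_\tau A_\tau P_\tau W_\tau$ by at most $\frac32\eta+\xi<\theta$. Thus at most $r$ of its singular values exceed $\theta$.

*Overlap.* Write
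$$Y_\tau W_\tau^*=G_\tau A_\tau P_\tau+Z_\tau,\qquad Z_\tau=G_\tau(E_\tau-\Delta_\tau)+X_\tau W_\tau^* .$$
By (2.2) and (4.1),
$$\|Z_\tau\|\le\tfrac32(\eta+e)+\xi\le\tfrac52e,\qquad \|Z\|_{\rm st}\le\tfrac32(\sqrt\mu\,\eta+e)+\sqrt\beta\,\xi\le\tfrac{13}4\sqrt\mu\,e .$$
Lemma 3.2 now yields
$$\|([Y_\tau W_\tau^*]_\theta)\|_{\rm st}\le7\sqrt\mu\,e. \tag{5.2}$$
The columns of $V_\tau$ are right singular vectors of $[Y_\tau W_\tau^*]_\theta$ with singular value $\theta$. Therefore
$$\Big\|\sum_\tau V_\tau V_\tau^*\Big\|\le49\mu e^2/\theta^2\le49\mu\kappa^2. \tag{5.3}$$
In the next stage, (4.3) repeats each of these bases for at most $R$ row nodes. The new candidate bases thus have at most $Rr$ columns and overlap at most $\beta$.

*Spectral norm of the residual.* Let $O_\tau$ be the orthogonal projector $W_\tau W_\tau^*-V_\tau V_\tau^*$. The blocks of $\Delta^j$ are $\Delta_\tau+D_\tau$, where $D_\tau=A_\tau O_\tau$. We have $\Pi_\tau D_\tau=D_\tau$ and
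$$G_\tau D_\tau=Y_\tau W_\tau^*O_\tau-X_\tau W_\tau^*O_\tau .$$
The first term is the part of the SVD of $Y_\tau W_\tau^*$ with singular values at most $\theta$. Its norm is at most $\theta$, and its stack norm is bounded by (5.2). The second term has norm at most $\xi$ and stack norm at most $\sqrt\beta\,\xi$. Since $D_\tau^*D_\tau\preceq4(G_\tau D_\tau)^*(G_\tau D_\tau)$,
$$\|D_\tau\|\le\tfrac{16}7\theta,\qquad \|D\|_{\rm st}\le16\sqrt\mu\,e. \tag{5.4}$$
Every block column of $\Delta^j$ at level $l_j$ therefore has norm at most $17\sqrt\mu\,e$. A block column at level $l_{j+1}$ joins at most $R$ of these, so its norm is at most $17\sqrt{\mu R}\,e$. For $g=17\sqrt{\mu R}$, stage $j+1$ is admissible.

*The balanced case.* Take $A'$ from Definition 3.1 at level $l_j$. Split $\Delta^j=\Delta'+\Delta''$, where
$$\Delta'_{\tau\nu}=A'_{\tau\nu}(I-V_{\tau\nu}V_{\tau\nu}^*),\qquad \Delta''_{\tau\nu}=(A-A')_{\tau\nu}(I-V_{\tau\nu}V_{\tau\nu}^*).$$
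For a unit vector $x$ with pieces $x_\nu$, (5.3) and $\theta\ge2\eta$ give
$$\sum_\tau\Big\|\sum_\nu(A-A')_{\tau\nu}V_{\tau\nu}V_{\tau\nu}^*x_\nu\Big\|^2\le\eta^2\sum_{\tau,\nu}\|V_{\tau\nu}^*x_\nu\|^2\le\tfrac{49}4\mu e^2 .$$
Hence $\|\Delta''\|\le\eta+\frac72\sqrt\mu\,e\le4\sqrt\mu\,e$, and the block columns of $\Delta'$ have norm at most $21\sqrt\mu\,e$. The column spaces in each block row of $\Delta'$ have overlap at most $\mu$. By (2.1),
$$\|\Delta'x\|^2\le\mu\sum_{\tau,\nu}\|\Delta'_{\tau\nu}x_\nu\|^2\le(21\mu e)^2 .$$
Thus $\|\Delta^j\|\le25\mu e$, and stage $j+1$ is admissible for $g=25\mu$ as well.

*Frobenius norm of the residual.* Since $\Delta_\tau D_\tau^*=0$,
$$\|\Delta^j\|_F^2=\|\Delta^{j-1}\|_F^2+\sum_{\tau,\nu}\|D_{\tau\nu}\|_F^2 .$$
From $\sigma_i(D_\tau)\le\sigma_i(A_\tau)$ and (5.4), we get $\|D_\tau\|_F^2\le6r\theta^2+\sum_{i>r}\sigma_i(A_\tau)^2$. Summing over blocks and stages proves (5.1). The failure probabilities of the $J$ stages add up to at most $\delta/4$. ∎

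### 5.3. Approximation error for the overall factorization

**Theorem 5.3.** *Let $A$ have type $(r,\mu,\eta)$, and put $\alpha=\max(1,g^{J-1}/\kappa)$. With probability at least $1-\delta$, Algorithm 4.1 has the cost (4.5)–(4.6) and returns a factorization of rank at most $Rr$ with*
$$\|A-\hat A\|_F^2\le20J\big(\operatorname{tail}_r(A)^2+28Nr\alpha^2\eta^2\big). \tag{5.5}$$

*Proof.* Apply Theorem 5.2 to both sweeps. The sum of the ranges of $U_{\tau\nu}$ and $A_{\tau\nu}W_{\tau\nu}$ has dimension at most $2Rr$, and it is determined before the last $\Gamma$ is drawn. Thus (2.3) holds on all these subspaces, except with probability $\delta/2$.

Fix a block at level $l_m$ and omit its indices, so that $A$ denotes the block. By (4.4),
$$B-U^*AV=(\Gamma^*U)^+\big(\Gamma^*(I-UU^*)AV+XQ\big).$$
Therefore $\|B-U^*AV\|_F\le3\|(I-UU^*)A\|_F+2\sqrt r\,\xi_J$. By orthogonality,
$$\begin{aligned}\|A-UBV^*\|_F^2&=\|A(I-VV^*)\|_F^2+\|(I-UU^*)AV\|_F^2+\|U^*AV-B\|_F^2\\&\le\|A(I-VV^*)\|_F^2+19\|(I-UU^*)A\|_F^2+8r\xi_J^2 .\end{aligned}$$
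Sum over the $N$ blocks, and use (5.1), $\xi_J\le\theta_J/7$ and $\theta_J=2\alpha\eta$. ∎

### 5.4. Choice of parameters and optimality

**Corollary 5.4.** *Let $1/\delta$ be polynomially bounded in $n$. In (a) and (b), let $\|A\|/\eta$ be polynomially bounded too.*

*(a) For each fixed $\gamma>0$, the bound (5.5) holds with $\alpha\le N^{1/4+\gamma}$, and with $\alpha\le N^\gamma$ if $A$ is balanced, using $(r\mu\log n)^{O(1)}$ products and $n(r\mu\log n)^{O(1)}$ operations. For bounded $r$ and $\mu$, the cost is $O(\log^3n)$ products, $O(n\log^5n)$ operations and $O(n\log n)$ memory.*

*(b) If $A$ is balanced and $r\mu=n^{o(1)}$, then (5.5) holds with $\alpha=1$, using $n^{o(1)}$ products and $n^{1+o(1)}$ operations.*

*(c) If $A$ has type $(r,\mu,\eta)$ for every $\eta>0$, then $O(\mu(r+\log n)\log^2n)$ products suffice for any prescribed accuracy.*

*Proof.* We have $J-1\le L/(2b)$. For (a), take $\kappa=1$ and $b=\lceil\log_2(25\mu)/(2\gamma)\rceil$. Then $(25\mu)^{J-1}\le N^\gamma$ and $R^{(J-1)/2}\le N^{1/4}$.

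For (b), take $g=25\mu$, $b=\lceil\sqrt{L\log_2g}\,\rceil$ and $\kappa=g^{J-1}$. Then $\kappa^2\le R=n^{o(1)}$.

For (c), take $b=\kappa=1$ and $\eta$ sufficiently small. The costs follow from (4.5)–(4.6). ∎

The count in (c) is nearly optimal. The proof is a standard Gaussian conditioning argument, and the case $\mu=\sqrt N$ corresponds to the obstruction in [7].

**Proposition 5.5.** *Let the leaves have $r$ points, and let $1\le\mu\le\sqrt N$ be an integer. There is a random matrix, of type $(r,\mu,\eta)$ for every $\eta>0$, on which any adaptive algorithm using fewer than $r\mu$ products achieves $\|A-\hat A\|\le\epsilon$ with probability at most $\epsilon^2$.*

*Proof.* In each tree choose $\mu$ leaves with distinct ancestors at level $l_m$. Fill the resulting $r\mu\times r\mu$ submatrix with independent standard complex Gaussians, and set all other entries to zero. In every block, one of the two nodes contains at most one chosen leaf, so the rank is at most $r$. Every block row and block column has at most $\mu$ nonzero blocks. Hence (3.1) holds.

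After fewer than $r\mu$ products, there are unit vectors $x,y$ supported on the chosen columns and rows and orthogonal to all vectors submitted to $A$ and $A^*$, respectively. Conditional on the answers and the algorithm's coins, $y^*Ax$ is still a standard complex Gaussian. It lies within $\epsilon$ of $y^*\hat Ax$ with probability at most $\epsilon^2$. ∎

## 6. Oscillatory operators

Fix a dimension $d$. Let $M$ be a power of $4$, let $n=M^d$, and index rows and columns by the grid $M^{-1}\{0,\dots,M-1\}^d$. The trees bisect the coordinates cyclically down to single points. Constants in this section may depend on $d$, on the accuracy exponent and on the operator family, but not on $M$. We take $M$ sufficiently large.

### 6.1. Sums and products of waves

**Definition 6.1.** A *wave* is a matrix with entries $M^{-d/2}a(t,s)e^{iM\phi(t,s)}$ such that:

- $\phi\in C^\infty(\mathbb R^{2d})$ is real and independent of $M$;
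- $a$ is smooth, and it and each of its derivatives are bounded uniformly in $M$;
- $a$ is supported in a fixed compact set $\mathcal K$ on which $\det\nabla_t\nabla_s\phi\ne0$.

A family $A=A_M$ is *oscillatory* if, for every $K$, it is the sum of a bounded number of waves and a matrix with entries $O(M^{-K})$.

The set $\mathcal K$ may contain the whole unit cube. Examples are the discrete Fourier transform and the Helmholtz kernel between parallel plates, for which $\phi=c\sqrt{1+|t-s|^2}$. Sums and adjoints of oscillatory families are oscillatory. So are products with smooth intermediate cutoffs and no caustics.

**Proposition 6.2.** *Let $A_1,\dots,A_m$ be waves, with $m\ge2$ fixed, and put*
$$\psi(t,y,s)=\phi_1(t,y_1)+\phi_2(y_1,y_2)+\dots+\phi_m(y_{m-1},s).$$
*Let $\mathcal K$ be the set of $(t,y,s)$ whose consecutive pairs lie in $\mathcal K_1,\dots,\mathcal K_m$. Suppose that on $\mathcal K$ every $y_j$ lies in $(0,1)^d$, and $\psi_{yy}$ is invertible wherever $\nabla_y\psi\in2\pi\mathbb Z^{(m-1)d}$. Then $A_1\cdots A_m$ is oscillatory.*

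*Proof.* Let $D=(m-1)d$, and let $a$ be the product of the amplitudes. By Poisson summation, the $(t,s)$ entry of the product is
$$M^{D-md/2}\sum_{k\in\mathbb Z^D}\int a(t,y,s)\,e^{iM(\psi-2\pi k\cdot y)}\,dy .$$
For all $k$ outside a fixed finite set, integration by parts bounds the integral by $O((M|k|)^{-K'})$ for every $K'$. For each remaining $k$, use a finite partition of unity on $\mathcal K$. Pieces without a critical point in $y$ are again negligible.

Each other piece can be confined to a small neighborhood of a nondegenerate critical point, which continues to a smooth function $y(t,s)$. Stationary phase with parameters [13, Theorems 7.7.5 and 7.7.6] expresses its integral as
$$M^{-D/2}a_*(t,s)e^{iM\phi_*(t,s)}+O(M^{-K'}).$$
Here $\phi_*$ is the critical value, and $a_*$ is compactly supported with uniformly bounded derivatives. Extend $\phi_*$ smoothly away from this support. The resulting power of $M$ is $-d/2$.

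It remains to check that $(\phi_*)_{ts}=-\psi_{ty}\psi_{yy}^{-1}\psi_{ys}$ is invertible. Let $w$ be in its kernel. Put $(z_1,\dots,z_{m-1})=-\psi_{yy}^{-1}\psi_{ys}w$ and $z_m=w$. Invertibility of the mixed Hessian of $\phi_1$ gives $z_1=0$. The $j$th block equation defining $z$ involves only $z_{j-1},z_j,z_{j+1}$, with $z_0=0$. The coefficient of $z_{j+1}$ is the invertible mixed Hessian of $\phi_{j+1}$. Thus $z_2=\dots=z_m=0$. ∎

For Helmholtz propagation through a sequence of smooth parallel apertures, $\psi_{yy}$ is positive definite, so the proposition applies. A product may have several stationary points, and hence several phases.

### 6.2. Overlap of local plane waves

The frequencies of different waves may nearly coincide in a block, so the next lemma assumes no frequency gap. Its proof adapts to the lattice the use of Halász polynomials by Kós [14] and the band-limited windows of Chen, Kane, Price and Song [15]. We use the following result of Halász (see [16] for its sharp form): for each $k\ge1$ there is a polynomial $F_k$ of degree at most $k$ with $F_k(0)=1$, $F_k(1)=0$ and $|F_k|\le e^{2/k}$ on the unit circle.

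**Lemma 6.3.** *Let $S\subset\mathbb Z^d$ be a box with between $h$ and $2h$ points per side. Let $\Omega_\tau\subset(\mathbb R/2\pi\mathbb Z)^d$ be finite sets, at most $c_0$ of which meet any cube of side $1/h$. Let $\mathcal V_\tau$ consist of the restrictions to $S$ of the functions*
$$v(k)=\sum_{\omega\in\Omega_\tau}p_\omega(k)e^{i\omega\cdot k},\qquad \deg p_\omega<D .$$
*If $D|\Omega_\tau|\le m$ for all $\tau$, the spaces $\mathcal V_\tau$ have overlap $O(c_0m^{4d})$.*

*Proof.* First let $d=1$ and $S=\{1,\dots,h_0\}$, and put $a=16m^2$. We construct a window $\chi$ with $\chi\ge\frac12$ on $S$, with Fourier support in $[-2a^2/h,2a^2/h]$ modulo $2\pi$, and with
$$\sum_{k\in\mathbb Z}|\chi(k)v(k)|^2\le(e^8+1)\sum_{k\in S}|v(k)|^2 \tag{6.1}$$
for all $v$ of the stated form, whatever their frequencies. If $h_0<m$, the support condition is vacuous and the indicator of $S$ suffices. So assume $h_0\ge m$.

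*Growth outside $S$.* The sequence $v$ satisfies a recurrence with characteristic roots $z_1,\dots,z_m$ on the unit circle, counted with multiplicity. For an integer $u\ge m$, the polynomial
$$\prod_{j=1}^mF_{\lfloor u/m\rfloor}(z/z_j)=1+\sum_{j=1}^uc_jz^j$$
is divisible by $\prod_j(z-z_j)$. Hence $v(k)=-\sum_jc_jv(k+j)$. Parseval's identity gives $1+\sum_j|c_j|^2\le e^{8m^2/u}\le(1+1/u)^a$.

By Cauchy–Schwarz, extending an interval of $u$ points by one point on the left multiplies $\sum|v|^2$ by at most $(1+1/u)^a$. By reflection the same holds on the right. Consequently
$$\sum_{\operatorname{dist}(k,S)\le x}|v(k)|^2\le(1+2x/h_0)^a\sum_{k\in S}|v(k)|^2. \tag{6.2}$$

*The window.* Let $X$ have density proportional to $(\sin y/y)^{2a}$. This function is at least $2/3$ for $|y|\le a^{-1/2}$, and at most $|y|^{-2a}$ everywhere. Thus $\Pr\{|X|>y\}\le y^{-a}$ for $y\ge1$. With $\lambda=h_0/a$, define
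$$\chi(x)=\Pr\{x+\lambda X\in[1-2\lambda,\ h_0+2\lambda]\}.$$
Then $\chi\ge\frac12$ on $S$, and its Fourier transform is supported in $[-2a/\lambda,2a/\lambda]$. Restricting $\chi$ to $\mathbb Z$ periodizes this transform.

By (6.2), the points within $4\lambda$ of $S$ contribute at most $e^8$ to the constant in (6.1). At distances in $(j\lambda,(j+1)\lambda]$ with $j\ge4$, we have $\chi\le(j-2)^{-a}$. These points contribute at most
$$\sum_{j\ge4}(j-2)^{-2a}\big(1+2(j+1)/a\big)^a\le\sum_{j\ge4}(j-2)^{-a}\le1 .$$
This proves (6.1).

*Overlap.* For general $d$, let $\chi$ be the tensor product of these windows. Applying (6.1) in one variable at a time gives $\|\chi v\|^2_{\ell^2(\mathbb Z^d)}\le(e^8+1)^d\|v\|^2_{\ell^2(S)}$.

Multiplication by a polynomial does not enlarge Fourier support. For $v_\tau\in\mathcal V_\tau$, extended to $\mathbb Z^d$ by a defining formula, the transform of $\chi v_\tau$ is therefore supported within $2a^2/h$ of $\Omega_\tau$ in the maximum norm. Each frequency lies in $O(c_0a^{2d})$ of these supports. Parseval's identity and Cauchy–Schwarz give
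$$\Big\|\sum_\tau v_\tau\Big\|_{\ell^2(S)}^2\le4^d\Big\|\sum_\tau\chi v_\tau\Big\|_{\ell^2(\mathbb Z^d)}^2\le O(c_0a^{2d})\sum_\tau\|v_\tau\|_{\ell^2(S)}^2 .$$
The claim follows from (2.1). ∎

**Theorem 6.4.** *For every fixed $K>0$, an oscillatory family has type $(r,\mu,n^{-K})$ with $r=O(\log^dn)$ and $\mu=O(\log^{4d}n)$.*

*Proof.* Represent $A$ by a bounded number of waves with entrywise error $O(n^{-K-2})$. Fix a block column at level $l\le l_m$ and a point $s_\nu\in S_\nu$. Put $h=2^{\lfloor l/d\rfloor}\le\sqrt M$. The box $S_\nu$ has $h$ or $2h$ points per side, and the boxes $T_\tau$ have side lengths $1/h$ or $1/(2h)$.

Consider one wave and a block on which it does not vanish. Choose $t_\tau\in T_\tau$ such that $(t_\tau,s)\in\mathcal K$ for some $s\in S_\nu$, and set $\omega_\tau=\nabla_s\phi(t_\tau,s_\nu)$. For $t\in T_\tau$ and $s=s_\nu+k/M\in S_\nu$, Taylor expansion to a fixed order gives
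$$M\phi(t,s)=M\phi(t,s_\nu)+\omega_\tau\cdot k+P_t(k/h)+O(n^{-K-2}),$$
because $|s-s_\nu|=O(M^{-1/2})$. The polynomial $P_t$ has bounded degree. Its linear coefficients are $h(\nabla_s\phi(t,s_\nu)-\omega_\tau)=O(1)$, and its higher coefficients are $O(h^2/M)=O(1)$.

Truncating the exponential series approximates $e^{iP_t(k/h)}$ within $n^{-K-2}$ by a polynomial of degree $O(\log n)$. The amplitude is approximated equally well by a Taylor polynomial of bounded degree.

Let $\Omega_\tau$ collect the frequencies $\omega_\tau$ of all the waves. Every row of $A_{\tau\nu}$ is then within $O(n^{-K-2})$, entrywise, of the space $\mathcal V_\tau$ of Lemma 6.3. Here $m=O(\log n)$ and $\dim\mathcal V_\tau=O(\log^dn)$.

We next show that $c_0=O(1)$. By compactness and invertibility of the mixed Hessian, there is $c>0$ such that
$$|\nabla_s\phi(t,s)-\nabla_s\phi(t',s)|\ge c|t-t'|$$
whenever $(t,s)$ is within $c$ of $\mathcal K$ and $|t-t'|\le c$. This applies at $(t_\tau,s_\nu)$ for large $M$. Divide the unit cube into $O(1)$ cells of diameter at most $c$. The frequencies are bounded, so only $O(1)$ lifts of a cube of side $1/h$ on the torus can contain them. For a given wave, cell and lift, the corresponding points $t_\tau$ are within $O(1/h)$ of each other. They therefore belong to $O(1)$ boxes.

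By Lemma 6.3, the spaces $\mathcal V_\tau$ have overlap $O(\log^{4d}n)$. Projecting the rows onto them changes the block column by at most $n^{-K}$ in norm. This gives the first condition in (3.1), and Lemma 3.2 gives the second. The same argument applies to $A^*$. ∎

### 6.3. Quasi-linear construction

**Theorem 6.5.** *Let $A$ be oscillatory and fix $K>0$. For any target rank $k$, one can compute a butterfly factorization $\tilde A$ of rank at most $k$ such that, with probability at least $1-n^{-K}$,*
$$\|A-\tilde A\|_F\le\sqrt{L+1}\,\operatorname{tail}_k(A)+n^{-K}. \tag{6.3}$$
*The computation uses $O(\log^{5d+5}n)$ nonadaptive products with $A$ and $A^*$, and $O(n\log^{7d+8}n)$ further operations. It needs upper bounds for the constants in Theorem 6.4, but not the phases or amplitudes. For a suitable $k=O(\log^dn)$, the right side of (6.3) is at most $2n^{-K}$.*

*Proof.* Apply Theorem 6.4 with tolerance $\eta=n^{-K-d-2}$. Run Algorithm 4.1 with $\delta=n^{-K}$, $\kappa=1$ and $b=\lceil\log_2\log_2n\rceil$. For large $n$ we have $g=17\sqrt{\mu R}\le R^{2d+1}$, so $\alpha\le n^{d+1/2}$. By (3.2) and (5.5),
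$$\|A-\hat A\|_F\le n^{-K-1}\log^{O(1)}n .$$
Recompress by Lemma 3.3. Since $\operatorname{tail}_k$ is 1-Lipschitz,
$$\|A-\tilde A\|_F\le\sqrt{L+1}\,\operatorname{tail}_k(A)+(1+\sqrt{L+1})\|A-\hat A\|_F,$$
which gives (6.3). The entries of $A$ are bounded, so $n_{\rm it}=O(\log n)$. The costs now follow from (4.5), (4.6) and Lemma 3.3. For the last claim, take $k=r$ and use (3.2). ∎

If each block has a rank-$k$ approximation with relative error $\epsilon$, the first term of (6.3) is at most $\sqrt{L+1}\,\epsilon\|A\|_F$. This is within the bound of [2, Theorem 5.3]. In general, that term is at most $\sqrt{L+1}$ times the best rank-$k$ butterfly error, as in the algorithms of [5, 6] that read all $n^2$ entries.

## 7. Conclusion and discussion

The $n^{1/2}$ products required by earlier black-box butterfly constructions reflect the largest possible overlap between the bases of different blocks. When the overlap is small, all blocks at a level can be sampled together, and thresholding keeps the computed bases separated enough to continue. For sums and caustic-free products of oscillatory kernels with a fast multiplication routine, the whole construction takes quasi-linear time at any inverse-polynomial accuracy.

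Proposition 5.5 rules out such a speedup for all butterfly matrices. Small overlap has not been established here for weakly admissible blocks, products with sharp intermediate edges, or inverses of integral operators. The constants and logarithmic exponents have not been optimized, and no numerical experiments are reported. It remains open whether balanced matrices of polylogarithmic rank and overlap admit (5.5) with $\alpha=O(1)$ in $n\log^{O(1)}n$ operations.
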